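# Asymptotically Exact Competitive Ratios for the Online TSP with Real-Time Rejection in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online Traveling Salesman Problem (TSP) in which each request must be accepted, or rejected at a penalty, as soon as it is released. The cost is the makespan plus the penalties paid. For general metric spaces, Jaillet and Lu proved an $\Omega(\sqrt{\ln n})$ deterministic lower bound and gave an $O(\sqrt{\ln n})$-competitive algorithm that needs the number $n$ of requests in advance. They left open whether this knowledge is necessary.

We determine the optimal ratio over all metric spaces, including its leading constant, and show that the constant does not depend on knowing $n$. The ratio is $(1+o(1))\sqrt{\log_2 n}$ for deterministic algorithms, and $(1+o(1))\sqrt{\frac12\log_2 n}$ for randomized algorithms against an oblivious adversary. Both values are attained in polynomial time with no advance information, and the upper bounds hold with $n$ replaced by the number of locations served by an optimal offline solution. When $n$ is known, our upper and lower bounds differ by at most an additive $5+o(1)$.

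**key words:** online algorithms, traveling salesman problem, rejection penalties, randomization

## 1 Introduction

The TSP asks for a shortest tour from an origin through given points of a metric space. In many routing applications the points become known only over time, and the server may decline some of them at a price. If customers expect an immediate answer, the server must commit to a point before it knows whether other requests will appear nearby and share the cost of the trip.

Jaillet and Lu [8] call this the *real-time* version of the online TSP with rejection options. They showed that its deterministic competitive ratio in general metric spaces is $\Theta(\sqrt{\ln n})$, provided that the algorithm is told the number $n$ of requests. This paper removes that proviso, finds the leading constant, and determines how much randomization helps.

### 1.1 Formal definition of the problem

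**Instance:** A metric space with distance $d$ and origin $o$, and $n$ requests in nondecreasing order of release date. A request $(l,r,p)$ has a location $l$, a release date $r\ge0$ and a finite penalty $p\ge0$. A server starts at $o$ at time 0, moves at speed at most 1, and may turn back at any moment.

**Offline context:** The whole instance is known at time 0.

**Online context:** Each request is revealed at its release date. It must be irrevocably accepted or rejected at that time, before the next one is revealed.

**Objective:** The server must visit every accepted request no earlier than its release date, and finish at $o$. Minimize the finishing time (the makespan) plus the penalties of the rejected requests.

### 1.2 Our contributions

The table lists our bounds on the competitive ratio in the worst case over metric spaces. Logarithms are to base 2, and randomized algorithms face an oblivious adversary. The parameter $k\le n$ counts the distinct locations other than $o$ served by an optimal offline solution.

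| | Deterministic | Randomized |
|---|---|---|
| Lower bound, even with $n$ known (Theorem 1) | $\sqrt{\log n}-o(1)$ | $\sqrt{\frac12\log n}-o(1)$ |
| Upper bound, $n$ known (Theorem 2) | $\sqrt{\log(n+1)}+5$ | $\sqrt{\frac12\log(n+1)}+5$ |
| Upper bound, neither $n$ nor $k$ known (Theorem 3) | $(1+o(1))\sqrt{\log k}$ | $(1+o(1))\sqrt{\frac12\log k}$ |

Theorem 3 is the main result. Its additive error is $O((\log k)^{1/4}\log\log k)$ as $k\to\infty$. All our algorithms run in polynomial time on rational data. The leading constants are unchanged if the server need not return to the origin (Theorem 4).

For comparison, the bound stated in [8], before release dates are accounted for, is $4\sqrt{\ln n}+3$. It uses $n$ and a search over subsets of requests. Our leading terms are about $1.20\sqrt{\ln n}$ and $0.85\sqrt{\ln n}$. The deterministic lower bound construction of [8] yields about $\sqrt{\frac12\log n}$, which we raise by a factor $\sqrt2$.

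The usual way to handle an unknown $n$ is to restart with repeatedly squared guesses, but this gives away a constant factor. Our algorithm makes no guess. It adjusts its willingness to accept by comparing its own travel and penalty costs.

### 1.3 Literature review

The online TSP with release dates was introduced by Ausiello et al. [2]. Penalties were added in [1, 7], in models where decisions may be postponed. For that setting, Jaillet and Lu [8] obtained the optimal deterministic ratio 2. For the real-time version they also proved the ratio 2.5 on the half-line, and bounds of 2.64 and 3 on the line.

Elmachtoub and Levi [5] derive polylogarithmic ratios for a broad class of problems with immediate accept/reject decisions from cost-sharing mechanisms. MacRury, Miyake and Toriello [9] obtain constant ratios for the prize-collecting TSP with such decisions when requests are independent and one sample of each is available. In the online prize-collecting Steiner tree problem, edges must also be bought irrevocably, and the optimal ratio is logarithmic [6, 10, 12].

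Several of our ingredients come from earlier work.

- The lower bound uses diamond graphs, as in Imase and Waxman [6]. It combines two adversaries from [8]: the one for general metrics and the stream of small penalties used on the half-line.
- Inflating penalties by a multiplier appears in [5, 8, 9].
- Rounding a fractional online solution with one random threshold is standard [4]. Letting a request join a greedy tree with some probability goes back to online rent-or-buy algorithms [3].
- Lemma 3 is a form of the classical logarithmic bound for greedy connection [6, 11].
- Our treatment of release dates is modeled on [2] and on Lemmas 7 and 12 of [8].

To our knowledge, the layered acceptance rule and the adaptive choice of the multiplier are new.

**Outline:** Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 presents the algorithms, first for known and then for unknown $n$. Section 5 lists open questions.

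## 2 Notations

We write $C_{\rm opt}$ for the optimal offline cost and $C_A$ for the cost of an online algorithm $A$, taken in expectation if $A$ is randomized. The algorithm is $c$-competitive on a class of instances if $C_A\le c\,C_{\rm opt}$ on each of them.

To treat both kinds of algorithms together, let $\kappa=1$ in the deterministic case and $\kappa=\frac12$ in the randomized case, and put
$$\rho(j)=\sqrt{\kappa\log(j+1)}.$$

For a finite set $V$ of points, $d(x,V)$ is the distance from $x$ to the nearest point of $V$, and $\operatorname{mst}(V)$ is the length of a minimum spanning tree of $V$. Doubling this tree and taking shortcuts gives a tour through $V$ of length at most $2\operatorname{mst}(V)$. For a sequence $(X_t)$ we write $\Delta X_t=X_t-X_{t-1}$.

## 3 Lower Bounds on Competitive Ratios

**The metric spaces.** Fix an integer $m\ge4$. Let $D_0$ consist of the vertex $o$ and a loop of length 1. To obtain $D_j$ from $D_{j-1}$, replace each edge $uv$, of length $\ell$ say, by $m+1$ internally disjoint paths from $u$ to $v$, each with two edges of length $\ell/2$. The new vertices are the *midpoints* of $uv$. Let $\mathcal M_m$ be $D_m$, including the points on its edges, with the shortest-path metric.

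The *region* of a midpoint $x$ of $uv$ is the part of $\mathcal M_m$ that replaces the edges $ux$ and $xv$, excluding $u$ and $v$. It does not contain $o$, and it can be entered or left only through $u$ or $v$. Replacing edges preserves shortest-path lengths. Hence a closed route from $o$ that visits $x$ spends at least $\ell$ units of time in this region.

The adversary refines a tour of length 1 level by level. It routes this tour through midpoints that the algorithm is reluctant to accept, and it abandons the others.

**Theorem 1.** *Let $m\ge4$ and $n\ge m^22^m$. Suppose that $A$, which may know $n$, is $c$-competitive on all instances with $n$ requests in $\mathcal M_m$. Then $c\ge\sqrt{m-1}$ if $A$ is deterministic, and $c\ge\sqrt{(m-3)/2}$ if $A$ is randomized. Consequently, the optimal ratio over all metric spaces is at least $\rho(n)-o(1)$.*

*Proof.* Let $b=m-1$ in the deterministic case and $b=(m-3)/2$ in the randomized case. Note that $c\ge1$. Fix $\delta>0$, and give the $t$-th request the release date $t\delta$.

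There are $m$ levels. At level $j$ we process the *active* edges of $D_{j-1}$, starting with the loop at level 1. Processing an edge $uv$ selects one of its midpoints $x$, and makes $ux$ and $xv$ active in $D_j$. The active edges of each $D_j$ thus form a tour of length 1 through $o$ and all midpoints selected up to level $j$.

To process an edge of length $\ell$, try up to $m$ of its midpoints in turn. At a tried midpoint, release up to $m-1$ requests, one at a time, each with penalty $\ell/(mc)$. Let $z_i$ be the probability that $A$ accepts at least one of the first $i$ of them.

- As soon as $z_i\ge(i+1)/m$, call the midpoint a *decoy* and move to the next midpoint.
- If this happens for no $i\le m-1$, select the midpoint. The edge is then finished.
- If all $m$ tried midpoints become decoys, select the remaining midpoint, which has no requests.

At most $m(m-1)(2^m-1)\le n$ requests are released. Pad the instance to $n$ requests with zero-penalty requests at $o$. The construction uses probabilities and never realized random choices, so it defines a fixed instance.

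The offline server can wait until time $n\delta$, follow the final active tour, and reject the requests at decoys. Therefore
$$C_{\rm opt}\le n\delta+1+(\text{total penalty at decoys}).$$
Edges incident to a decoy never become active, so the regions of distinct decoys are disjoint. A decoy with $i$ requests therefore contributes at least $z_i\ell$ to the expected makespan of $A$.

We now bound the contribution of each processed edge to $C_A-c\,C_{\rm opt}$. A decoy with $i$ requests contributes at least
$$z_i\ell-c\cdot\frac{i\ell}{mc}\ge\frac{\ell}{m}>0.$$
An edge with $m$ decoys thus contributes at least $\ell\ge b\ell/(mc)$.

On any other edge, $A$ pays an expected penalty of at least $\frac{\ell}{mc}\sum_{i=1}^{m-1}(1-z_i)$ at the selected midpoint, where $z_i<(i+1)/m\le1$ for all $i$. If $A$ is deterministic, every $z_i$ is 0 and the sum is $m-1$. In general, the sum is at least
$$\sum_{i=1}^{m-1}\Big(1-\frac{i+1}{m}\Big)=\frac{(m-1)(m-2)}{2m}\ge\frac{m-3}{2}.$$

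So every processed edge contributes at least $b\ell/(mc)$. These edges have total length $m$, whence
$$0\ge C_A-c\,C_{\rm opt}\ge \frac bc-c(1+n\delta).\tag{1}$$
As $\delta>0$ is arbitrary, $c^2\ge b$. For the last assertion, take $m=\lfloor\log n-2\log\log n\rfloor$ for large $n$. $\square$

## 4 Asymptotically Best Possible Online Algorithms

### 4.1 The algorithm and its basic properties

The algorithm maintains a set of points $V(\theta)$, called a *layer*, for each $\theta\in(0,1]$. Higher layers are subsets of lower ones. Joining a layer costs twice the distance to it. A request receives a budget equal to a multiple of its penalty, and spends it on joining layers from the bottom up. The height it reaches determines whether it is accepted.

We call the algorithm FLAT, for "Filter, Level, And Tour". Its multipliers $\lambda_t$ are positive integers, specified in Sections 4.2 and 4.3. They never depend on random choices.

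**Algorithm 1** (FLAT).

0. *Initialization.* Set $Z=0$, $t=0$ and $V_0(\theta)=\{o\}$ for all $\theta$. The deterministic variant sets $\Theta=1$. The randomized variant draws $\Theta$ uniformly from $(0,1]$.

1. *Filter.* When a request $(l,r,p)$ arrives, replace $Z$ by $\min\{r,Z+p\}$. If $p=0$ or now $Z<r$, reject the request and call it *discarded*. Otherwise call it *kept*, increase $t$ by one, denote the request by $(l_t,r_t,p_t)$, and perform Steps 2–4.

2. *Level.* Put $g_t(\theta)=2d(l_t,V_{t-1}(\theta))$. Let $y_t$ be the largest $y\in[0,1]$ with
$$\int_0^y g_t(\theta)\,d\theta\le\lambda_tp_t .$$
Set $V_t(\theta)=V_{t-1}(\theta)\cup\{l_t\}$ for $\theta\le y_t$, and $V_t(\theta)=V_{t-1}(\theta)$ otherwise.

3. *Decision.* Accept the request if and only if $y_t\ge\Theta$.

4. *Tour.* If the request is accepted, abandon the current route, return to $o$, and follow the doubled-tree tour of a layer. The randomized variant uses $V_t(\Theta)$. The deterministic variant uses a layer $V_t(\theta)$ with the smallest $\operatorname{mst}$.

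In both variants, the layer used in Step 4 contains all accepted requests. From now on, indices $1,\dots,N$ refer to kept requests. Define
$$a_t=\int_0^{y_t}g_t(\theta)\,d\theta,\qquad M_t=2\int_0^1\operatorname{mst}(V_t(\theta))\,d\theta,\qquad W_t=\max_{0\le i\le t}M_i .$$
Let $q_t$ be the probability that request $t$ is rejected. Thus $q_t=\mathbf 1[y_t<1]$ in the deterministic variant, and $q_t=1-y_t$ in the randomized variant. Put
$$Y_t=\sum_{i\le t}q_ip_i .$$
None of these quantities depends on the draw of $\Theta$. The first lemma shows that $W$ accounts for travel and $Y$ for penalties.

**Lemma 1.** $C_{\rm FLAT}\le3C_{\rm opt}+W_N+Y_N$.

*Proof.* The value of $Z$ never exceeds the latest release date, so it never decreases. Let $Z^*$ be its final value.

Just after the last request accepted by an optimal offline solution, $Z$ is at most that request's release date, and hence at most the offline makespan. (If there is no such request, start from $Z=0$.) Each later request raises $Z$ by at most its penalty, which the offline solution pays. So $Z^*\le C_{\rm opt}$.

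A discarded request raises $Z$ by exactly its penalty, so discarded requests cost at most $Z^*$ in total. The expected penalty of kept requests is $Y_N$.

Every kept request has release date at most $Z^*$. After its last acceptance, the server is therefore back at $o$ by time $2Z^*$, retracing its steps if necessary. In the deterministic variant, its final tour has length at most $M_t\le W_N$, where $t$ is the last accepted request. In the randomized variant, $V_t(\Theta)$ does not change after the last acceptance. The final tour then has length at most $2\operatorname{mst}(V_N(\Theta))$, whose expectation is $M_N\le W_N$. $\square$

Fix an optimal offline solution, and suppose that it serves $k$ distinct locations other than $o$. Let $T$ be the length of its tour, $S$ the set of kept requests that it accepts, and $P=\sum_{t\notin S}p_t$. Put
$$\Gamma=T\log(k+1).$$
We have $T+P\le C_{\rm opt}$. Step 2 and the bound $g_t(\theta)\le2d(l_t,o)$ give
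$$a_t\le\lambda_tp_t,\ \text{ with equality if } q_t>0;\qquad a_t\le T\ \text{ if } t\in S.\tag{2}$$

Over any interval, the requests of $S$ add little to the travel cost.

**Lemma 2.** *We have $0\le\Delta W_t\le a_t$. Moreover, for $0\le i\le j\le N$,*
$$W_j-W_i\le2T+\sum_{i<t\le j,\ t\notin S}a_t .$$

*Proof.* Attaching $l_t$ to its nearest point in each layer that it joins shows $M_t\le M_{t-1}+a_t$. This gives the first assertion.

For the second, fix $\theta$ and start with a minimum spanning tree of $V_i(\theta)$. Consider the requests $t\in(i,j]$ with $y_t\ge\theta$. Join those in $S$ to $o$ by one path that follows the order of the offline tour. This path has length at most $T$. Join each of the others to its nearest point in $V_{t-1}(\theta)$.

By induction on $t$, every point of $V_j(\theta)$ is now connected to $o$, and no other points have been used. Doubling and integrating over $\theta$ gives
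$$M_j\le M_i+2T+\sum_{i<t\le j,\ t\notin S}a_t.$$
The same upper bound holds for every $M_{j'}$ with $i<j'\le j$. Since $M_i\le W_i$, the assertion follows. $\square$

To bound the penalties, we need the greedy connection bound with its exact constant.

**Lemma 3.** *Let $x_1,x_2,\dots$ be any finite sequence of locations of requests in $S$, and let $x_0=o$. Then*
$$\sum_{i\ge1}2d(x_i,\{x_0,\dots,x_{i-1}\})\le\Gamma.$$

*Proof.* We may assume that $T>0$. Repeated locations contribute nothing, so we may also assume that $x_0,x_1,\dots$ are distinct. View the offline tour as a circle of length $T$, and mark one occurrence of each of $x_0,x_1,\dots$ in turn. Consider the potential $\sum\ell\log(T/\ell)$, summed over the lengths $\ell$ of the arcs between consecutive marks.

With only $x_0$ marked, the potential is 0. At the end there are at most $k+1$ arcs, so by concavity it is at most $T\log(k+1)$.

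Suppose that $x_i$ splits an arc of length $\ell$ into parts $\alpha\ell$ and $(1-\alpha)\ell$, with $\alpha\le\frac12$. The potential rises by $\ell\,\eta(\alpha)$, where $\eta$ is the binary entropy function. Concavity gives $\eta(\alpha)\ge2\alpha$, and $x_i$ is within distance $\alpha\ell$ of an earlier point. Summing over $i$ proves the lemma. $\square$

**Lemma 4.** $\sum_{t\in S}\lambda_tq_tp_t\le\kappa\Gamma$.

*Proof.* Let $\phi(\theta)=1$ in the deterministic variant and $\phi(\theta)=1-\theta$ in the randomized variant. Then $\int_0^1\phi=\kappa$, and $q_t\le\phi(\theta)$ whenever $\theta\le y_t$. By (2),
$$\sum_{t\in S}\lambda_tq_tp_t=\sum_{t\in S}q_ta_t\le\int_0^1\phi(\theta)\sum_{t\in S:\ y_t\ge\theta}g_t(\theta)\,d\theta .$$
For each $t$ in the inner sum, $V_{t-1}(\theta)$ contains $o$ and the locations of all earlier requests in that sum. By Lemma 3, the inner sum is at most $\Gamma$. $\square$

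### 4.2 An additive constant from optimal when $n$ is known

**Theorem 2.** *With $\lambda_t=\lceil\rho(n)\rceil$ for all $t$, each variant of FLAT is $(\rho(n)+5)$-competitive on instances with at most $n$ requests, in every metric space.*

*Proof.* Write $\lambda$ for the common multiplier. Lemma 2 gives $W_N\le2T+\lambda P$. Lemma 4 gives $Y_N\le P+\kappa\Gamma/\lambda\le P+\rho(n)T$. Hence $W_N+Y_N\le(\rho(n)+2)(T+P)$, and Lemma 1 completes the proof. $\square$

### 4.3 The same leading constant when $n$ is unknown

A larger multiplier shifts cost from penalties to travel. We therefore raise the multiplier when $Y$ approaches $W$, and lower it when $W$ pulls ahead. Roughly, we take $\lambda\approx(W/(W-Y))^2$.

Let $G_t=W_t-Y_t$. Let $B_t$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $W_{t-1}$, with $B_t=0$ if $W_{t-1}=0$.

**Algorithm 2** (Adaptive FLAT). Run FLAT, taking for $\lambda_t$ the largest integer $\lambda\ge2$ such that
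$$\sqrt\lambda\,(G_{t-1}+\lambda p_t)\le B_t .\tag{3}$$
If there is no such integer, take $\lambda_t=1$.

The rule is well defined because $p_t>0$. In either case, $\lambda_t+1$ violates (3).

Throughout the analysis put $C=C_{\rm opt}$, so that $T+P\le C$. We may assume that $C>0$. Otherwise all kept requests are at $o$, so $W_N=Y_N=0$, and the online cost is 0 by Lemma 1.

**Lemma 5.**

(a) *If $t\in S$ and $q_t>0$, then $G_t+3T>B_t/\sqrt{\lambda_t+1}$.*

(b) *$G_t\ge-3C$ for all $t\ge0$.*

(c) *$W_t\le2B_t+3C$ for all $t\ge1$.*

*Proof.* (a) By (2), $p_t\le\lambda_tp_t\le T$, so $(\lambda_t+2)p_t\le3T$. Also $G_t\ge G_{t-1}-p_t$. Hence $G_t+3T\ge G_{t-1}+(\lambda_t+1)p_t$. The claim follows because $\lambda_t+1$ violates (3).

(b) Initially, and after every request of the kind in (a), we have $G\ge-3T$. The only other requests that can decrease $G$ lie outside $S$, and together they decrease it by at most $P$.

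(c) Since $W_t\le W_{t-1}+a_t\le B_t+a_t$, it suffices to show that $a_t\le B_t+3C$. If $\lambda_t\ge2$, then (3) and (b) give $a_t\le\lambda_tp_t\le B_t+3C$. If $\lambda_t=1$, then $a_t\le T$ for $t\in S$, and $a_t\le p_t\le P$ for $t\notin S$. $\square$

A *phase* is a maximal interval of indices on which $B_t$ is constant, and this constant is the *value* of the phase. The next lemma says that within a phase the adaptive rule obeys, up to a small error, the bound that any fixed multiplier $\mu$ would give. The number $\mu$ appears only in the analysis.

**Lemma 6.** *Let $I=\{i+1,\dots,j\}$ be a phase of value $B\ge C$. For every real $\mu\ge2$,*
$$2(W_j-W_i)\le\frac1\mu\sum_{t\in I\cap S}\lambda_tq_tp_t+\mu\sum_{t\in I\setminus S}p_t+\frac{10B}{\sqrt\mu}+80\sqrt\mu\,C .$$

*Proof.* By Lemma 5, $W_j\le5B$ and $Y_j\le W_j+3C\le8B$. Define
$$\sigma=\frac{B}{\sqrt\mu},\qquad w(g)=\min\Big\{2,\ \max\Big\{0,\ \frac{2g}{\sigma}-1\Big\}\Big\},\qquad \Phi(g)=\int_g^\infty(2-w(s))\,ds .$$
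The function $w$ is nondecreasing and $(2/\sigma)$-Lipschitz. The function $\Phi$ is nonnegative and nonincreasing, and by Lemma 5(b),
$$\Phi(G_i)\le\Phi(-3C)=2\sigma+6C.$$

Put $H_t=G_{t-1}+\Delta W_t$, so that $G_t=H_t-\Delta Y_t$, and write $w_t=w(H_t)$. Since $w$ is nondecreasing,
$$\Phi(H_t)-\Phi(G_{t-1})\le(w_t-2)\Delta W_t,\qquad \Phi(G_t)-\Phi(H_t)\le(2-w(G_t))\Delta Y_t .$$
Summing over $I$ gives
$$2(W_j-W_i)\le2\sigma+6C+\sum_{t\in I}(2-w(G_t))\Delta Y_t+\sum_{t\in I}w_t\Delta W_t .\tag{4}$$
We bound the two sums separately.

*The penalty sum.* Let $t\in I\cap S$ with $q_t>0$, and put $u=(G_t+3T)/\sigma$. Lemma 5(a) gives $u>\sqrt{\mu/(\lambda_t+1)}$. Since $u^{-2}+2u\ge3$ for all $u>0$,
$$3-\frac{2G_t}{\sigma}=3-2u+\frac{6T}{\sigma}\le\frac{\lambda_t+1}{\mu}+\frac{6T}{\sigma}.$$
As $2-w(g)\le\max\{0,3-2g/\sigma\}$, the right side also bounds $2-w(G_t)$.

Requests outside $S$ contribute at most $2P$ to the sum. Using $\Delta Y_t=q_tp_t$ and $Y_j\le8B$, we obtain
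$$\sum_{t\in I}(2-w(G_t))\Delta Y_t\le\frac1\mu\sum_{t\in I\cap S}\lambda_tq_tp_t+\frac{8B}{\mu}+48\sqrt\mu\,T+2P .\tag{5}$$

*The travel sum.* We first show that $w_t\lambda_t\le\mu$ for $t\in I$. This is clear if $w_t=0$, and also if $\lambda_t=1$, since $w_t\le2\le\mu$. Otherwise, Lemma 2, (2) and (3) give
$$0<H_t\le G_{t-1}+\lambda_tp_t\le B/\sqrt{\lambda_t},$$
and so $w_t\le2H_t/\sigma-1\le(H_t/\sigma)^2\le\mu/\lambda_t$. In particular, $w_ta_t\le\mu p_t$ for all $t\in I$.

Let $e_t=\Delta W_t-a_t\mathbf 1[t\notin S]$. By Lemma 2, the sum of $e_t$ over any interval of indices is at most $2T$. For $h\in[0,2)$, let $\nu(h)$ be the number of maximal intervals in $\{t\in I:w_t>h\}$. Then
$$\sum_{t\in I}w_te_t=\int_0^2\sum_{t\in I:\ w_t>h}e_t\,dh\le2T\int_0^2\nu(h)\,dh .$$
Count these intervals by their first elements. Since $H_t-H_{t-1}=\Delta W_t-\Delta Y_{t-1}\le\Delta W_t$, we get
$$\int_0^2\nu(h)\,dh=w_{i+1}+\sum_{t=i+2}^{j}\max\{0,w_t-w_{t-1}\}\le2+\frac{2}{\sigma}\cdot5B=2+10\sqrt\mu .$$
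Therefore
$$\sum_{t\in I}w_t\Delta W_t\le\mu\sum_{t\in I\setminus S}p_t+(4+20\sqrt\mu)\,T .\tag{6}$$

Substitute (5) and (6) into (4). The error terms involving $B$ total $2\sigma+8B/\mu\le10B/\sqrt\mu$. The others total at most $(10+68\sqrt\mu)C\le80\sqrt\mu\,C$. $\square$

Adding up the phases gives the main result.

**Theorem 3.** *In every metric space, each variant of Adaptive FLAT satisfies*
$$C_{\rm FLAT}\le\Big(\rho(k)+O\big(\sqrt{\rho(k)+2}\,\log(\rho(k)+2)\big)\Big)\,C_{\rm opt},$$
*where $k\le n$ is the number of distinct locations other than $o$ served by any optimal offline solution, and the implied constant is absolute. Hence, whether or not $n$ is known, the optimal competitive ratio over all metric spaces is $(1+o(1))\sqrt{\log n}$ for deterministic algorithms, and $(1+o(1))\sqrt{\frac12\log n}$ for randomized algorithms against an oblivious adversary.*

*Proof.* Lemmas 1 and 5(b) give
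$$C_{\rm FLAT}\le2W_N+6C.\tag{7}$$
Let $x=W_N/C$. If $x<1$ we are done, so assume that $x\ge1$. Take $\mu=\max\{1600,\rho(k)\}$. Then $\kappa\Gamma\le\mu^2T$, and so
$$\frac{\kappa\Gamma}{\mu}+\mu P\le\mu\,C_{\rm opt}.\tag{8}$$

Phases of value less than $C$ come first, and at their end $W\le5C$ by Lemma 5(c). The values of the remaining phases are distinct powers of two in $[C,2W_N)$. There are at most $2+\log x$ of them, and their sum is at most $4W_N$. Summing Lemma 6 over these phases, and applying Lemma 4 and (8), yields
$$2W_N\le\mu\,C_{\rm opt}+\Big(10+\frac{40x}{\sqrt\mu}+80\sqrt\mu\,(2+\log x)\Big)C .\tag{9}$$

Since $40/\sqrt\mu\le1$ and $\log x\le2\sqrt x$, dividing (9) by $C$ gives
$$x\le\mu+10+160\sqrt\mu+160\sqrt{\mu x}.$$
Thus $x=O(\mu)$, and the expression in parentheses in (9) is $O(\sqrt\mu\log\mu)$. Together with (7), this proves the stated bound. The last assertion follows from $k\le n$ and Theorem 1. $\square$

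### 4.4 Polynomial-time implementation

Suppose that release dates, penalties and distances between the points of the instance are rational. After $t$ kept requests there are at most $t+1$ distinct layers, with breakpoints $y_1,\dots,y_t$. Every integral is therefore a finite sum. Computing $M_t$ and the tour in Step 4 takes at most $t+1$ minimum spanning tree computations.

The left side of (3) is increasing in $\lambda$ wherever it is positive, so the integers satisfying (3) form an initial segment. They are at most $(B_t+|G_{t-1}|)/p_t$, and binary search finds $\lambda_t$.

To bound the size of the numbers, clear the denominators of the distances and penalties. If $y_t<1$, it solves a linear equation whose leading coefficient is twice a distance, and whose constant term is an integer combination of $1,y_1,\dots,y_{t-1}$. A common denominator of the $y_i$ thus gains one factor of polynomial bit length per request. Hence $y_t$, $W_t$, $Y_t$, $B_t$ and $\lambda_t$ all have polynomial bit length.

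### 4.5 The version without return to the origin

Jaillet and Lu [8, Section 5] also raise the version in which the server may finish anywhere. For real-time decisions in general metric spaces, it has the same asymptotic behavior.

**Theorem 4.** *Suppose that neither the online nor the offline server has to return to $o$. With $n$ known, the optimal ratio over all metric spaces is $\rho(n)\pm O(1)$. With $n$ unknown, Theorem 3 holds as stated.*

*Proof.* In the lower bound, the online route ends inside at most one decoy region, which saves at most $\frac12$. The upper bound on $C_{\rm opt}$ remains valid. The right side of (1) therefore decreases by at most $\frac12$. This gives $c^2+c/2\ge b$, and so $c\ge\sqrt b-\frac14$.

For the upper bounds, run the same algorithms. Let $T'$ be the length of the optimal offline path, so that $T'+P\le C_{\rm opt}$. Redefine
$$T=2T',\qquad C=2C_{\rm opt},\qquad \Gamma=T'(\log(k+1)+2).$$

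To prove Lemma 3 with this $\Gamma$, mark the points on the segment $[0,T']$, with $o$ at 0. Use the potential $\sum\ell\log(T'/\ell)$ over the pieces of the segment. It never decreases, and it ends at no more than $T'\log(k+1)$. Points that fall between two earlier marks are charged to the potential as before. Points beyond all earlier marks contribute at most $2T'$ in total.

The other lemmas hold with unchanged proofs, since $S$ lies on a tour from $o$ of length $T$ and $T+P\le C$. The proof of Theorem 2 now gives the ratio $\rho(n)+O(1)$. In the proof of Theorem 3, take $\mu=\max\{1600,\sqrt{\kappa(\log(k+1)+2)}\}=\rho(k)+O(1)$. Then (7), (8) and (9) remain valid, and the same conclusion follows. $\square$

## 5 Conclusions

For real-time decisions in general metric spaces, advance knowledge of $n$ does not affect the leading term of the competitive ratio. Randomization improves that term by a factor of exactly $\sqrt2$.

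Two questions remain open. The first is whether $\rho(n)+O(1)$ can be achieved without knowing $n$, since the error term in Theorem 3 is larger. The second concerns the real line, where our results do not narrow the gap between the deterministic bounds 2.64 and 3 of [8].
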